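# Hardness of Average-Case Quantitative Synthesis with One Lock and No Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative synthesis, as introduced by Černý, Chatterjee, Henzinger, Radhakrishna and Singh, selects the best-performing correct completion of a partial concurrent program. We prove lower bounds for its average-case version on programs whose correctness is trivial. The $k$ threads, which need not be identical, are loops of straight-line code that share one lock and have no data. The scheduler is uniformly random, only failed attempts to take the lock have a cost, and the synthesizer only decides whether to keep one empty critical section. For every fixed $0<\varepsilon<1/2$, finding the better of the two programs is PSPACE-complete, even if one has speedup at least $(1-\varepsilon)k$ and the other at most $1+\varepsilon$. All speedups lie between $1$ and $k$, so this gap is essentially the largest possible. If one further empty critical section depends on an adversarial input bit, the problem is EXP-complete. In that case, for every large fixed $k$, deterministic algorithms unconditionally need time $N^{\Omega(\varepsilon k)}$ on programs with $N$ instructions, while time $N^{O(k)}$ suffices.

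## 1 Introduction

In the framework of Černý et al. [7], a programmer leaves synchronization decisions open, and a synthesizer resolves them so that the program is correct and its long-run average cost is least. Their algorithm goes through the correct candidates and solves a Markov decision process (MDP) for each. They speed it up by discarding unsafe candidates early and by abstracting data away, and they ask whether examining every correct candidate can be avoided.

One might hope that the problem becomes tractable, at least approximately, when these ideas succeed completely: no data are left, only two candidates remain, and both are evidently correct. We show that it does not. Contention for a single lock already carries out arbitrary space-bounded computations.

**Motivating example.** Let `work(d)` be a run of instructions without effect that lasts about $d$ time units. Let `hold(d)` be the same run under the lock, and let `probe` be an empty critical section. Consider three threads that repeat the following code.

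```
T:  work(10); hold(40)
S:  probe; work(2); hold(5); work(20)
U:  probe; work(3); probe; work(5); probe; work(20)
```

Suppose S and U wait at their first probes when T releases the lock at time 0. Without S, thread U would pass its last probe at time 8, before T takes the lock again. With S, it is held up from time 3 to time 7, reaches its last probe at time 12, and loses a whole iteration of T. Thread U cannot test whether it has waited. Nevertheless, its position relative to T now records a bit about S.

**Results.** The speedup of a program with $k$ threads is the long-run average number of threads that are not blocked. We use the uniform random scheduler and charge one unit for each failed attempt to take the lock.

1. For straight-line threads with one lock, it is PSPACE-complete to choose between a program with speedup at least $(1-\varepsilon)k$ and one with speedup at most $1+\varepsilon$. The two programs differ in one probe. With one input-dependent probe, the problem is EXP-complete (Theorem 1).
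2. With one input-dependent probe and a large fixed number $k$ of threads, the problem needs deterministic time $N^{\Omega(\varepsilon k)}$ (Theorem 2). No complexity assumption is used.

An arbitrary choice is within a factor $k$ of the best speedup. Improving this factor to $(1-\varepsilon)k$ is therefore as hard as exact synthesis. For fixed $\varepsilon$, building and solving the full product MDP is optimal for this task up to the constant in the exponent.

**Techniques.** We store registers in the lags of threads behind a clock thread. The scheduler will eventually destroy any timing pattern, so the long-run cost does not depend on how we initialize the program. Our simulation therefore recovers from every state. A lag only makes a thread lose an occasional round, so we add two threads that amplify this effect into an almost permanent blockage of all other threads. For EXP-hardness, simulating alternation directly by coins would leave a doubly exponentially small gap, which scheduling noise would hide. We use the interactive proofs of Goldwasser, Kalai and Rothblum [13] instead, with races for the lock as coins.

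**Related work.** The lower-bound argument in [7] uses data and a safety condition, and does not involve performance; see Remark 1. Performance-guided lock placement was developed further in [8]. Aksenov et al. [2] give a throughput formula for identical threads with one critical section each under a lock-step scheduler. The uniform random scheduler is analyzed in [3]. Hardness results for correctness of lock-based programs [10,12] use many locks.

Optimizing succinct MDPs [15] and controlling networks of queues [17] are EXP-complete. Space-bounded computations have been embedded in circuit-defined Markov chains [4] and in the invariant measures of noisy dynamical systems [6]. We share with the last two works the idea of letting such a computation determine long-run behavior. All four reductions can choose a transition rule or a network to suit the computation, whereas ours can choose only the lengths of critical and noncritical sections. We know of no earlier PSPACE lower bound in this setting.

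Several ingredients have precedents. Locks can transmit information [14], race logic encodes numbers as delays [16], and recovery from every state is self-stabilization [9]. Our intermediate model resembles beeping networks [11], but its nodes cannot branch on what they hear. Deriving $N^{\Omega(k)}$ bounds from the time hierarchy follows [1].

## 2 The One-Lock Synthesis Problem

### 2.1 Partial programs

*Threads.* A *one-lock program* has $k\ge3$ threads and one shared Boolean variable, the lock. Each thread repeats forever an explicit list of instructions `work`, `lock` and `unlock`, in which `lock` and `unlock` form non-nested pairs. A `work` instruction only advances the thread. A `lock` instruction *fails*, leaving the thread in place, if the lock is held. The size $N$ is the total number of instructions. A *probe* is the pair `lock; unlock`.

*Holes and inputs.* A probe is *optional* if the `work` instruction before it has a second outgoing transition that skips the probe. At a *hole*, the synthesizer keeps one of the two transitions. At an *input branch*, a Boolean input selects the transition each time it is reached. Our partial programs have one hole and at most one input branch, and are *closed* if they have no input branch. They allow two programs: $P_0$ omits the probe at the hole, and $P_1$ keeps it.

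These are partial programs in the sense of [7]. Both allowed programs are deadlock-free and have no data races.

### 2.2 The performance model

In each *step*, the scheduler picks a thread independently and uniformly, and this thread attempts one instruction. The performance automaton has one state. It charges 1 for a failed `lock` and 0 for everything else.

Following [7], the value $\mathrm{Val}(P)$ is the expected limit superior of the average cost, maximized over all policies of the environment. A policy chooses inputs based on the history. We average over steps, and we define the *speedup* as
$$\mathrm{sp}(P)=k\,(1-\mathrm{Val}(P)).$$
Some thread can always move, so $1\le \mathrm{sp}(P)\le k$.

### 2.3 The choice problem

Fix $0<\varepsilon<1/2$. The problem $\mathrm{Choice}_\varepsilon$ takes a one-lock partial program with the promise that one allowed program has speedup at least $(1-\varepsilon)k$ and the other at most $1+\varepsilon$. It asks whether $P_1$ is the faster one.

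**Theorem 1.** *$\mathrm{Choice}_\varepsilon$ is PSPACE-complete for closed partial programs, and EXP-complete for partial programs with one input branch.*

**Theorem 2.** *There is an absolute constant $\delta>0$ such that, for every $\varepsilon$ and all sufficiently large $k$, no deterministic algorithm solves $\mathrm{Choice}_\varepsilon$ in time $O(N^{\delta\varepsilon k})$ on partial programs with $k$ threads and one input branch.*

An algorithm whose output is always within a factor $(1-\varepsilon)k$ of the best speedup solves $\mathrm{Choice}_{\varepsilon/3}$. Both lower bounds therefore apply to such algorithms.

*Remark 1.* Theorem 5 of [7] states that the unrestricted resolution problem is NEXP-complete. We do not use it. Its reduction has a choice statement for each variable of a succinct formula, and there can be exponentially many variables. In fact, when guards and operations can be evaluated efficiently, trying every subset of transitions and solving its MDP takes only exponential time. NEXP-hardness would thus imply EXP = NEXP, and by Theorem 1 our special case with one input branch is as hard as the unrestricted problem.

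We prove the theorems in Section 5. Section 3 compiles a computation into a synchronous network, and Section 4 implements that network with one lock.

## 3 Computing with Delays

### 3.1 Verifiers and register loops

*Verifiers.* A *verifier* is a Turing machine with a read-only input and a binary work tape that halts on every path. In each step it may read either a fair coin or a bit from a prover, who sees all earlier coins. We write $\mathrm{acc}(V,w)$ for the maximum probability that $V$ accepts $w$. Deterministic deciders are a special case.

**Theorem 3 ([13]).** *Every language in P has a verifier that runs in logarithmic space and polynomial time, with $\mathrm{acc}=1$ on members and $\mathrm{acc}\le1/2$ on non-members.*

**Lemma 1.** *Let a language be decidable in time $\theta(n)$, where $\theta(n)=n^r$ or $\theta(n)=2^{n^r}$ for an integer $r\ge1$. It has a verifier with $\mathrm{acc}=1$ on members and $\mathrm{acc}\le2^{-n}$ on non-members of length $n$. For large $n$, this verifier uses $O(\log\theta(n))$ tape bits, with an absolute constant.*

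*Proof.* Apply Theorem 3 to the single language of triples $\langle M,w,1^t\rangle$ such that the deterministic machine $M$ accepts $w$ within $t$ steps. Simulate its verifier with $t=\theta(n)$, storing the position of its input head. Repeat $n$ times in sequence, and accept if all repetitions accept. □

*Register loops.* A *register loop* repeats a fixed list of instructions on registers with values in $\{0,\dots,B\}$, where $B\ge2$. One repetition is a *pass*. Writing $[\cdot]$ for a truth value, the instructions are:

- $\mathrm{dec}(x,S)$ sets $x:=x-[x\in S]$, where $S\subseteq\{1,\dots,B\}$.
- $\mathrm{inc}(x,y,S)$ sets $x:=x+[y-x\in S]$, where $y$ is another register and $S\subseteq\{-B,\dots,B\}$.
- $\mathrm{hole}(x)$ sets $x$ to a bit $h$ that is the same in all passes.
- $\mathrm{input}(x)$ sets $x$ to a bit chosen by the environment.
- $\mathrm{coin}(x,y)$ sets $(x,y)$ to $(0,1)$ or $(1,0)$.

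Let $\mathrm{clear}(x)$ stand for $B$ copies of $\mathrm{dec}(x,\{1,\dots,B\})$. Every $\mathrm{inc}(x,\cdot,\cdot)$ is immediately preceded by $\mathrm{dec}(x,\{B\})$, which we leave implicit. Each of the last three instructions occurs at most once, immediately after its targets are cleared.

We say that $V$ *fits* $(B,s)$ on $w$ if its tape has at most $(s-4)\lfloor\log_2B\rfloor$ bits, and $B$ exceeds $s$, $|w|+2$ and the number of control states.

**Lemma 2.** *Let $V_0,V_1$ fit $(B,s)$ on $w$. In time polynomial in $B$ and $s$ one can construct a loop with $O(s)$ registers, including a register $o$, that behaves as follows from any register contents.*

1. *After at most $B^s$ passes, the execution splits into runs of $B^s$ passes. Each run simulates a complete execution of $V_h$ on $w$.*
2. *From the end of the first run on, each pass sets $o:=[o=0]$ if the last completed run accepted, and $o:=0$ otherwise.*

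*For deterministic verifiers, the loop has no input or coin instruction.*

*Proof.* We first implement $x:=f(y,z)$ for any table $f:\{0,\dots,B\}^2\to\{0,\dots,B-1\}$, with $x$ different from $y,z$ and with a scratch register $t$. Clear $x$, and execute the following for each pair $(u,v)$.

```
clear(t); inc(t,y,{u}); inc(t,z,{v-1}); dec(t,{1})
B-2 times:     inc(t,y,{-B,...,B}); dec(t,{1})
f(u,v) times:  inc(x,t,{1,...,B})
```

After the first line, $t=2$ if $(y,z)=(u,v)$, and $t=0$ otherwise. The second line turns these values into $B$ and $0$. The third adds $f(u,v)$ to $x$ exactly when $t=B$. The implicit decrements have no effect. A function of a constant number of registers is a sum of weighted products of indicators, so it needs polynomially many tables and $O(1)$ scratch registers.

Store a configuration in $s$ registers: the tape blocks, the control state, the input head, the index of the scanned block, and the offset in that block. Another $s$ registers hold a counter modulo $B^s$. A pass does the following.

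1. Reduce all registers below $B$. Read the hole, an input and a coin, in this order.
2. Perform one step of $V_h$. Halting configurations are unchanged, and ill-formed ones are treated arbitrarily.
3. Increment the counter. If it becomes zero, record whether the control state is accepting, and reset the configuration to the initial one.
4. Update $o$ from the recorded outcome.

Going through the blocks and counter digits one at a time, this takes $O(s)$ assignments of constant arity, with $w$ built into the tables. A reset occurs every $B^s$ passes. This is enough time for the verifier to halt, since it never repeats a configuration. □

### 3.2 Stall networks

*Networks.* A *stall network* consists of *nodes*, each with its own cyclic list of distinct *letters*. A letter is a *speaker*, a *listener* or a *racer*. Each listener listens to a fixed set of speakers of other nodes. There are either no racers or two, in different nodes.

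*Semantics.* A node is *awake* or *asleep* at one of its letters. A letter is *active* if its node is awake at it. An active listener is *stalled* if it listens to an active speaker. If both racers are active, exactly one of them is stalled. No other letter is stalled. In one *tick*, each stalled node falls asleep at its letter, and every other node becomes awake at its next letter. A stall therefore costs one tick.

One listener may be enabled or disabled permanently by the hole bit, and another in each tick by the input. Each of these two listens to just one speaker.

**Lemma 3.** *Given a loop with $J$ instructions and a register $o$, put $L=4J(2B+1)$. One can construct in polynomial time a network with one node per register and two more nodes, the clock and the blocker, with the following properties. They hold from every state, for all inputs and race outcomes.*

1. *After at most $9L$ ticks, the network executes the loop from some register contents, one pass per $L$ ticks. The coin is the outcome of a race, in a tick in which no input is read.*
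2. *From the second such pass on, the blocker is stalled once in a pass if the preceding pass changed the parity of $o$, and is not stalled otherwise.*

*Proof.* Put $D=2B+1$ and $H=JD$, so that $L=4H$. The clock has $L$ speakers, numbered from 0. Its active letter gives the *clock time* modulo $L$.

*(Construction.)* A register node has a *prefix* of $3H$ listeners, followed by a *body*. Prefix letter $i$, for $0\le i<3H$, listens to those clock letters $t$ with $(t-i)\bmod L\notin\{0,\dots,B\}$.

The body has one segment for each instruction $j=0,\dots,J-1$. Put $t_j=3H+jD$. A register has value $v$ before instruction $j$ if its node begins segment $j$ at clock time $t_j+v$. We call $v$ the node's *lag*. A segment consists of $D$ speakers, numbered $0,\dots,2B$, except in a target of the instruction:

- For $\mathrm{dec}(x,S)$, the last letter is deleted, and letter $B$ listens to the clock letters $t_j+B+v$ with $v\in\{0,\dots,B\}\setminus S$.
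- For $\mathrm{inc}(x,y,S)$, letter $B$ listens to the letters $B-d$, $d\in S$, of segment $j$ of $y$.
- For $\mathrm{hole}(x)$ and $\mathrm{input}(x)$, letter $B$ listens to clock letter $t_j+B$, and is enabled if the bit is 1.
- For $\mathrm{coin}(x,y)$, letter $B$ of each target is a racer.

*(Simulation.)* Letter $B$ of a target $x$ is active at time $t_j+B+x$. For dec, the new lag is $x-1+[x\notin S]$, as required. For inc, node $y$ is at that time awake at letter $B-(y-x)$ of its segment, so the new lag is $x+[y-x\in S]$. In the other cases the targets have lag 0, and a stall changes it to 1.

*(Recovery.)* Call a node *in phase* once it begins its body with a lag in $\{0,\dots,B\}$. Its lag then stays in this range whatever the other register nodes do. Indeed, dec depends only on the clock, and every other instruction adds at most 1 after room has been made. Such a node is never stalled in its prefix.

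Suppose a node begins its prefix at clock time $\tau\in[0,L)$. If $\tau\le B$, it is not stalled there and gets in phase. If $\tau\ge H$, it is stalled at its first $L-\tau\le3H$ letters, after which its lag is $0$ modulo $L$, so it also gets in phase.

If $B<\tau<H$, every prefix letter is stalled. The prefix then takes $6H$ ticks, and the body takes $H+e$ ticks with $|e|\le J$. The next prefix begins at a time congruent to $\tau-H+e\in(-2H,J)$. If this number is negative, the second case applies next. If it is nonnegative and the third case applies again, the following number is below $2J-H<0$.

So every node is in phase in its third complete traversal at the latest. A traversal takes at most $2L$ ticks. Hence all nodes are in phase after $8L$ ticks, and a pass begins within another $L$.

*(The blocker.)* The blocker has two letters: a speaker, and a listener that listens to the first body letter of $o$. That letter is active once per pass, at clock time $3H+o$. After such a tick, the blocker listens in ticks of the opposite parity. Either it already did so, or it has just been stalled. Since $L$ is even, it is stalled in the next pass exactly if the parity of $o$ has changed. □

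## 4 From Stall Networks to Threads

### 4.1 The program

Take a network from Lemma 3, with $m$ nodes and speakers numbered $1,\dots,C$. Let $k\ge m+3$. The integers $R\ge L$ and $K$ are fixed in Section 5. Put
$$A=8(C+3),\quad Y=A+5m+8,\quad X=R^3Y,\quad W=X+Y,\quad F=X+5m .$$
Note that $A+F=W-8$.

One *time unit* is $kK$ steps. We write `work(d)` for $dK$ `work` instructions, and `hold(d)` for `lock; work(d); unlock`. There is one thread per node, and the remaining threads are shown in Figure 1.

```
timer:  work(2); probe; work(W-2); hold(4W)

hog:    X times:  work(1);  probe      // dense probes
        3 times:  work(3W); probe      // tail probes
        work(1); hold(R²W)             // the jam

crowd:  work(RW); probe                // k-m-2 copies
```
**Fig. 1.** Loop bodies of the threads that do not represent nodes.

*Node threads.* A node thread has one *block* per letter. We give the time at which each operation begins if the block starts at time 0 and never waits. The gaps are filled with work.

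1. There are two *entry probes*, at times 0 and 2.
2. Speaker $i$ has `hold(5)` at time $8i$. A listener has a probe at time $8i+1$ for each speaker $i$ to which it listens. A racer has `hold(5)` at time $8(C+1)$.
3. Both blocks of the blocker also have `hold(X)` at time $A$.
4. There are two *exit probes*, at times $W-3$ and $W-1$, followed by `work(3W)`.

For the listeners controlled by the hole bit and by the input, the single probe in item 2 is optional. This gives the hole and the input branch.

In an interval of length at most $2W$, each node thread takes the lock in at most one block. Holds of node threads therefore occupy at most $F$ of such an interval.

### 4.2 Rounds

*Regular schedules.* Put $T=R^2W+10W$ and $\eta=1/(100kT)$. A stretch of the schedule is *regular* if, in each of its subintervals of length $t\le T$, each thread is picked between $(t-\eta)K$ and $(t+\eta)K$ times.

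In a regular stretch, `work(d)` takes time $d\pm\eta$, and every thread is picked in every interval of length $2\eta$. Thus an `unlock` takes at most $2\eta$, and the lock is never free for more than $2\eta$ while some thread is at a `lock`. Each thread executes at least `work(1)` between acquisitions, so an interval of length $T$ has at most $k(T+2)$ acquisitions. All these deviations, summed over all threads in the interval, amount to at most $6\eta k(T+3)<1/10$.

We may therefore calculate with *nominal* times, in which `work(d)` takes exactly $d$, and probes and handovers take no time. The results are accurate to $1/10$. Whenever we infer the order of two events from their times, the nominal difference is at least 1. In particular, crowd threads do not affect these calculations.

*Rounds.* A *round* lasts from one end of the timer's `hold(4W)` to the next. Its *window* is the part before that hold. A *jam* is an execution of the hog's hold.

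**Lemma 4.** *In a regular stretch, starting from any state, the following hold.*

1. *The current round ends within time $T$. A complete round lasts at least $W$, contains at most one jam, and spends at most $9W$ outside the jam. A window without a jam has nominal length between $W$ and $2W$.*
2. *At the end of a complete round, the hog and all node threads are at `lock` instructions.*
3. *Between two rounds with jams there are at least two rounds without jams.*

*Proof.* The timer needs work $W$ to reach its hold. In a jam-free interval of length $2W$ it waits at most $F\le W-8$, so no jam-free part of a window is longer than $2W$. The hog works for more than $9W$ between jams. A round therefore consists of at most two such parts, one jam, and the timer's hold. This gives (1).

Outside critical sections, the hog and the node threads never work for more than $3W$ at a time, while the timer holds the lock for $4W$. This gives (2).

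Each tail probe is preceded by `work(3W)`. After a jam, the hog therefore passes no tail probe in the same round, and at most one in each later round. This gives (3). □

*Canonical states.* A state at the start of a round is *canonical* if the hog is at a probe and every node thread is at the first entry probe or the first exit probe of a block. These two positions represent the node being awake and asleep, respectively, at that block's letter.

**Lemma 5.** *A regular round that starts in a canonical state ends in a canonical state and performs one tick of the network. It contains a jam exactly if the hog starts at its third tail probe.*

*Suppose a round starts in a canonical state in which both racers are active and the input listener is not. Given the past, each race outcome occurs together with regularity of the round with probability at most $1/2$.*

*Proof.* All waiting threads pass their probes at time 0. If the hog was at its third tail probe, it starts a jam at time 1. The timer and all node threads then wait at their probes of time 2, and pass them when the jam ends. In this case we call the end of the jam time 2. In either case the hog has `work(3W)` ahead of it before any further jam, so no jam occurs later in this round, and the hog ends at a probe.

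A sleeping node now works until time $3W+2$. Consider the awake nodes. Active speakers hold the lock in the disjoint intervals $[8i,8i+5]$ and do not wait. If both racers are active, one of them waits 5, and both finish before $A$. A listener that listens to an active speaker waits 4 at the first such speaker, and any other listener does not wait. The blocker's `hold(X)` starts at $A$ or later.

By time $A+F=W-8$, every node has finished all its lock operations before the exit probes. The timer therefore holds the lock during $[W,5W]$. An awake node that has not waited passes its exit probes at $W-3$ and $W-1$. Like the sleeping nodes, it reaches its next block during the timer's hold. A stalled node reaches its first exit probe between $W+1$ and $2W$ and stays there. This is one tick.

For the last claim, exchange the two racing threads in the schedule of a regular round. Their blocks are identical, neither gets past the first instruction of its next block, and no input is read. The execution is thus mirrored, and the round ends at the same step with the opposite outcome. The exchange is an involution that preserves probability and regularity. □

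**Lemma 6.** *After five consecutive complete regular rounds, the state is canonical.*

*Proof.* By Lemma 4(3), two consecutive rounds among the last four have no jam. By Lemma 4(2), the hog and the node threads begin the first of them at `lock` instructions. Its window has length between $W$ and $2W$.

In this round, every node thread finishes the lock operations before its exit probes by time $A+F=W-8$, and none passes a probe of its next block. So each ends at an exit probe or at a first entry probe. The hog could end at the `lock` of its jam only by starting there or at its third tail probe. But then it would have begun a jam by time $1+F$. So it ends at a probe.

The second round proceeds as in Lemma 5, except that some nodes may start at a second exit probe. As there is no jam, these simply move on to their next blocks. The resulting state is canonical, and Lemma 5 preserves this. □

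The next lemma shows how the blocker controls the frequency of jams.

**Lemma 7.** *Consider consecutive regular rounds that start in a canonical state.*

1. *If the blocker is asleep in round $r$, then one of the rounds $r,\dots,r+3$ has a jam.*
2. *If rounds $r<r'$ have jams and the blocker is awake in rounds $r,\dots,r'-1$, then $r'-r\ge R^3/2$.*

*Proof.* When the blocker is asleep, node holds occupy at most $5m$ of the window. If the hog is at a dense probe, it finishes all dense probes by time $X+5m\le W-8$. Once at the tail probes, it passes one per round, and it jams right after the third. This gives (1).

When the blocker is awake, its `hold(X)` leaves at most $Y$ of the window outside jams, in two intervals. The hog then passes at most $Y+3\le2Y$ dense probes. It must pass $X=R^3Y$ of them in rounds $r,\dots,r'-1$. This gives (2). □

## 5 Complexity of the Choice Problem

We now combine the constructions and account for irregular schedules. All constants in $O(\cdot)$ in the next lemma and its proof are absolute.

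**Lemma 8.** *Let $V_0,V_1$ fit $(B,s)$ on $w$, and let $L$ and the number of nodes $m=O(s)$ be given by Lemmas 2 and 3. Let $k\ge m+3$ and $R=\lceil cLk^2/\varepsilon\rceil$, for a large absolute constant $c$. In time $(Bsk/\varepsilon)^{O(1)}$ one can construct a one-lock partial program with $k$ threads such that, for $h\in\{0,1\}$:*

1. *if $\mathrm{acc}(V_h,w)=1$, then $\mathrm{sp}(P_h)\le1+\varepsilon$;*
2. *if $\mathrm{acc}(V_h,w)\le R^{-3}$, then $\mathrm{sp}(P_h)\ge k-m-3$.*

*If the verifiers are deterministic, the partial program is closed.*

*Proof.* We use the program of Section 4. A run of the verifier takes $Q=LB^s$ rounds. Divide time into *epochs* of length $E=20RQT$. By Hoeffding's inequality and a union bound over threads and subintervals, an epoch is irregular with probability at most
$$2k\,(EkK)^2\exp\!\big(-2\eta^2K/(kT)\big),$$
independently of the past. Since $T$, $1/\eta$ and $\log E$ are polynomial, a polynomial $K$ makes this at most $1/R$. The whole program then has polynomial size.

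In a regular epoch, Lemmas 6, 5, 3 and 2 apply in turn. After at most $6+9L+2Q+3L\le20Q$ rounds, the state is canonical, a complete run has ended, and the blocker responds to the recorded outcome. By Lemma 4, this *warm-up* takes time at most $E/R$. Warm-ups and irregular epochs thus contribute $O(1/R)$ to any expected fraction of steps.

We bound the expected cost of an epoch, conditional on an arbitrary past. By the strong law for bounded martingale differences, the same bounds then hold almost surely for the long-run average.

*(Accepting verifier.)* The environment can read the verifier's configuration from the canonical state. Let it supply a prover bit that keeps the acceptance probability equal to 1. In a regular epoch every run then accepts, so after the warm-up $o$ alternates between 0 and 1, and the blocker sleeps once per pass. By Lemma 7(1), every $L+4$ consecutive rounds contain a jam. The time between jams is therefore $O(LW)$.

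At most $RW+1$ time after a jam begins, every other thread is at a `lock`, where it fails until the jam ends. So the successful steps of threads other than the hog are confined to time $O(RW)$ per jam. An epoch has $O(E/(R^2W))$ jams, so these steps form a fraction $O(1/R)$. The hog receives an expected fraction $1/k$ of all steps. Hence
$$\mathrm{sp}(P_h)\le1+O(k/R)\le1+\varepsilon .$$

*(Rejecting verifier.)* Fix any policy. Along a run, consider the maximum acceptance probability from the current configuration, and replace it by 0 once a round is irregular. A prover bit cannot increase this quantity. By the last part of Lemma 5, a coin cannot increase its expectation. So the probability that a given run is regular and accepts is at most $R^{-3}$.

A regular epoch has at most $E/W$ complete rounds, and hence at most $E/(QW)$ complete runs. An accepting run causes at most $B^s+1\le Q$ sleeps of the blocker. Counting only regular epochs, the expected number of sleeps after the warm-up is therefore at most $E/(WR^3)+O(1)$.

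By Lemma 7(2), between consecutive jams either the blocker sleeps or at least $R^3/2$ rounds elapse. Since $E\ge WR^3$, the expected number of jams after the warm-up is $O(E/(WR^3))$. Their expected total duration is $O(E/R)$.

A waiting crowd thread passes its probe by the start of the next round at the latest. Outside jams, it thus waits at most $9W+1$ in each iteration, and an iteration lasts at least $RW-1$. So each crowd thread is at its `lock` for an expected fraction $O(1/R)$ of the epoch, and failed steps of crowd threads form an expected fraction $O(k/R)$. The other threads receive an expected fraction $(m+2)/k$ of the steps. Hence
$$\mathrm{sp}(P_h)\ge k-m-2-O(k^2/R)\ge k-m-3. \qquad\square$$

*Proof of Theorem 1.* *(Hardness.)* Given a language and an input $w$ of length $n$, let $V_0$ be a verifier for the language and $V_1$ one for its complement. For a language in PSPACE, use deterministic deciders. For a language in EXP, use Lemma 1. In both cases the verifiers fit $(B,s)$ for some $B,s$ polynomial in $n$.

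Apply Lemma 8 with $k=\lceil(m+3)/\varepsilon\rceil$. Then $R$ is polynomial in $n$, so $2^{-n}\le R^{-3}$ for large $n$; the finitely many shorter inputs are handled separately. The promise holds, and $P_1$ is the faster program exactly if $w$ is in the language.

*(Membership.)* Each allowed program gives an MDP of size $N^{O(k)}$, whose value is computable in time polynomial in that size [18]. A closed program gives a Markov chain. It is irreducible on its reachable states: let the holder release the lock, and then run the threads one at a time back to their starting points. Its value is thus a ratio of determinants of exponentially large matrices with efficiently computable entries. Determinants are computable in polylogarithmic space [5], which gives PSPACE. □

*Proof of Theorem 2.* By the time hierarchy theorem, for each $r\ge3$ some language is decidable in time $n^r$ for large $n$, but not in time $O(n^{r-2})$. Lemma 1 gives verifiers for it and its complement with $O(r\log n)$ tape bits. For large $n$ they fit $(B,s)$ with $B=n+3$ and $s=O(r)$. Hence $m+3\le c_1r$ for an absolute constant $c_1$.

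Given $\varepsilon$ and $k$, take $r=\lfloor\varepsilon k/c_1\rfloor$. Lemma 8 reduces the language to $\mathrm{Choice}_\varepsilon$ with exactly $k$ threads in time $O(n^{c_2})$, where the exponent $c_2$ is absolute. An algorithm with running time $O(N^{\delta\varepsilon k})$ would decide the language in time $O(n^{c_2(1+\delta\varepsilon k)})$. For $\delta=1/(2c_1c_2)$ and large $k$ this is $O(n^{r-2})$, a contradiction. □

*Remark 2.* For closed programs, the hardness does not depend on charging for spinning. Deleting the failed steps gives exactly the executions of the scheduler that is uniform over unblocked threads. Under that scheduler, charge 1 for each instruction inside a critical section, as for a shared-memory access, and 0 otherwise. In case 1 of Lemma 8, almost all executed instructions belong to jams, and the value is at least $1-2\varepsilon$. In case 2, lock holders receive at most a fraction $1/k$ of the original steps, so the value is at most $1/(k-m-3)$.

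## 6 Conclusion

**Summary.** Under the uniform random scheduler, straight-line threads that share only one lock can run a self-stabilizing computation whose answer moves the speedup from one end of its range to the other. Choosing between two such programs is PSPACE-complete. With one input branch it is EXP-complete and needs time $N^{\Omega(k)}$ for fixed $\varepsilon$. Pruning candidates, abstracting data and settling for approximation therefore cannot make average-case synthesis tractable on all instances.

**Future work.** Our threads are different from one another and contain many critical sections. We leave open the complexity for identical threads, and for distinct threads with one critical section each. The programs we construct also run for exponentially long before their long-run behavior appears. It would be useful to find syntactic conditions that exclude this, so that short simulations can guide synthesis reliably.
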